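\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PPd}{\mathcal{P}^2(\R^d)}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Convergence to Distributed Wasserstein Barycenters\\ via Rescaled Limit Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

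\begin{document}
\maketitle

\begin{abstract}
Consider a network of agents, each holding a uniform measure on $N$ points of
$\R^d$, in which randomly chosen neighbors perform displacement
interpolations. A theorem of Cisneros-Velarde and Bullo states that the agents
almost surely converge to a Wasserstein barycenter of the measures they hold at
some finite time. In this paper, we give a short proof that covers directed and
undirected networks together. It rests on one fact, obtained by compactness:
the agents reach consensus without collapsing to a point. Applied to the whole
measures, this fact gives convergence. Applied to a cluster of atoms, it shows
that no atoms merge, so the dynamics is eventually linear. Finally, we show that
the conclusion can fail if the edges are selected periodically.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
In the PaWBar algorithm of Cisneros-Velarde and Bullo~\cite{CB}, one edge of a
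graph is drawn at each time, and one or both of its endpoints move along a
Wasserstein geodesic toward the other. Their main result,
\cite[Theorem~3.4]{CB}, concerns uniform measures on $N$ distinct points. It
says that the agents converge to a barycenter of their measures at a finite
random time $T$, and that $T=0$ if they start close together.

Once the disagreement among the agents is small compared with the spacing of
their atoms, the optimal matchings freeze and the algorithm is ordinary linear
averaging. This idea comes from~\cite{CB}, and we keep it. The work lies in
showing that this regime is reached, since the spacing can shrink along with
the disagreement. We look for a simple way to do so.

\paragraph*{Wasserstein barycenters and means in orbit spaces}
For the general theory of barycenters we refer to~\cite{AC,PZ}. Uniform
$N$-point measures form the quotient of a Euclidean space by a finite group, and
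the local geometry of such quotients is well understood. Jain~\cite{Jain} uses
small balls to prove uniqueness of mean partitions. Mixon, Needham and
Willey~\cite{MNW} show that pairwise \emph{aligned} representatives can be
averaged linearly, and we borrow their term. Our three lemmas are versions of
known facts. Lemma~\ref{lem:seg} expresses that transport paths do not cross and
geodesics do not branch~\cite[Chapters~7--8]{V09}. Lemma~\ref{lem:ball} uses the
estimate in the proof of~\cite[Proposition~2.7]{MNW}, and Lemma~\ref{lem:bar}
uses the argument of~\cite[Theorem~3.9]{MNW}. We prove all three.

\paragraph*{Distributed algorithms for Wasserstein barycenters}
Bishop and Doucet~\cite{BD} prove consensus on a barycenter for measures on the
real line, where quantile functions make the problem linear. The
works~\cite{Uribe,Qiao} design decentralized solvers with fixed and free support
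respectively; their iterations differ from PaWBar. Bellachehab and
Jakubowicz~\cite{BJ} analyze random midpoint gossip under an upper curvature
bound, which is not available here when $d,N\geq2$.

The only earlier argument for the theorem that we know is the proof sketch
in~\cite{CB}. It brings the agents together by composing matchings along paths
in the directed case, and by a spanning-tree potential in the symmetric case. It
then freezes the matchings by an induction on distances between convex hulls. It
also takes a tolerance $\epsilon$ that is small relative to the spacing of the
atoms at a time which itself depends on $\epsilon$. Example~\ref{ex:periodic}
shows that consensus alone does not justify this choice.

\paragraph*{Contributions}
We give a complete proof of~\cite[Theorem~3.4]{CB} that needs none of these
constructions and uses no result of~\cite{CB}. We look at the set of all limits
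of rescaled states of the network. Inside this set the agents can be brought
into \emph{exact} agreement one at a time, so there are no errors to propagate
and no matchings to track. This yields consensus without collapse
(Proposition~\ref{prop:key}), and the theorem follows by applying that
proposition twice. The underlying principle, that the limit set of a random
orbit is invariant, is familiar from the chaos game for iterated function
systems~\cite{BV,Les}; what we add is its use after rescaling.

The proof identifies $T$ as a stopping time and gives an explicit threshold for
$T=0$. As a by-product, we obtain a short proof of the other barycenter theorem
of~\cite{CB}, which concerns absolutely continuous measures.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} states the
algorithm and the results, and Section~\ref{sec:proofs} proves them.
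Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\section{Notation and preliminary concepts}\label{sec:prelim}

Let $V=\{1,\dots,n\}$, $n\geq2$, be the agents. We write $e_1,\dots,e_n$ for the
standard basis of $\R^n$, $\one$ for their sum, and $\norm{\cdot}_2$ for the
Euclidean norm. A \emph{convex vector} has nonnegative entries summing to one.
The space $\PPd$ of probability measures with finite second moment carries the
quadratic Wasserstein distance $W_2$. Given a convex vector $\lambda$, a
\emph{barycenter} of $\mu_1,\dots,\mu_n$ with weights $\lambda$ is a minimizer
of $\sum_i\lambda_iW_2^2(\nu,\mu_i)$ over $\nu\in\PPd$. A \emph{displacement
interpolation} from $\mu$ to $\nu$ with parameter $a$ is the law of $(1-a)X+aY$,
where $(X,Y)$ is an optimal coupling of $\mu$ and $\nu$.

For $x,y\in(\R^d)^N$, set
\[
\ip{x}{y}=\frac1N\sum_{k=1}^Nx_k^\top y_k,\qquad \norm{x}^2=\ip{x}{x},\qquad
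[x]=\frac1N\sum_{k=1}^N\delta_{x_k}.
\]
Let $\M_N$ be the set of all measures $[x]$, with repeated points allowed, and
write $c\cdot[x]=[cx]$ for dilation by $c>0$. A permutation $P$ acts
isometrically on $(\R^d)^N$ by reordering the points. By Birkhoff's theorem (see
the introduction of~\cite{V03}),
\[
W_2([x],[y])=\min_P\norm{x-Py}.
\]
In particular, closed bounded subsets of $\M_N$ are compact. The pair $(x,y)$ is
\emph{aligned} if the identity attains this minimum, that is, if
$\ip{x}{y-Py}\geq0$ for all $P$. We define
\[
\rho([z])=\tfrac14\min\{\norm{z-Pz}: Pz\neq z\}>0,
\]
with $\min\emptyset=\infty$. If the points of $z$ are distinct, a transposition
attains the minimum, and
\begin{equation}\label{eq:rho}
\rho([z])=\frac{1}{\sqrt{8N}}\min_{k\neq l}\norm{z_k-z_l}_2 .
\end{equation}

We use L\'evy's conditional Borel--Cantelli lemma~\cite[Section~12.15]{Wil}: if
$(\F_t)$ is a filtration and $H_t\in\F_{t+1}$, then almost surely $H_t$ occurs
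infinitely often if and only if $\sum_t\mathbb{P}(H_t\mid\F_t)=\infty$.

\section{The algorithm and its analysis}\label{sec:alg}

\subsection{The PaWBar algorithm}\label{sub:alg}

\begin{definition}[PaWBar algorithm~\cite{CB}]
Agent $i$ holds $\mu_i(t)\in\PPd$ at time $t=0,1,\dots$. Edges
$\eta(0),\eta(1),\dots$ of a graph $G=(V,E)$ are drawn independently from a fixed
distribution that gives each edge $\eta$ a probability $p_\eta>0$.
\begin{enumerate}
\item \emph{Directed case.} $G$ is a strongly connected digraph with weights
$a_{ij}\in(0,1)$. If $\eta(t)=(i,j)$, agent $i$ adopts a displacement
interpolation from $\mu_i(t)$ to $\mu_j(t)$ with parameter $a=a_{ij}$.
\item \emph{Symmetric case.} $G$ is a connected undirected graph. If
$\eta(t)=\{i,j\}$, agents $i$ and $j$ adopt the same displacement interpolation
of $\mu_i(t)$ and $\mu_j(t)$, with parameter $a=1/2$.
\end{enumerate}
All other agents keep their measures.
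\end{definition}

As in the analysis of~\cite{CB}, measures in $\M_N$ are coupled by an optimal
permutation. Ties may be broken by any rule that does not look at future edges.
Thus, if $\F_t$ denotes the history before $\eta(t)$ is drawn, each $\mu_i(t)$
is $\F_t$-measurable and $\eta(t)$ is independent of $\F_t$.

The same updates, applied to points of a vector space, are given by the
row-stochastic matrices
\[
A(t)=\begin{cases}
I_n-a_{ij}\,e_i(e_i-e_j)^\top, & \text{if }\eta(t)=(i,j),\\
I_n-\frac12(e_i-e_j)(e_i-e_j)^\top, & \text{if }\eta(t)=\{i,j\}.
\end{cases}
\]
The following fact about them is classical.

\begin{proposition}[Linear consensus]\label{prop:lin}
With probability one, for every $s\geq0$ there is a convex vector $\lambda(s)$
such that $A(t)\cdots A(s)\to\one\lambda(s)^\top$ as $t\to\infty$. In the
symmetric case, $\lambda(s)=\frac1n\one$.
\end{proposition}

\subsection{Analysis of discrete measures}\label{sub:discr}

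\begin{theorem}[Barycenters of discrete measures; {\cite[Theorem~3.4]{CB}}]
\label{th:main}
Suppose that each $\mu_i(0)$ is uniform on $N$ distinct points of $\R^d$, and
let
\[
T=\inf\Big\{t\geq0:\ \max_{i\in V}W_2(\mu_i(t),\mu_1(t))<\rho(\mu_1(t))\Big\}.
\]
With probability one, $T$ is finite and there is a measure $\mu_\infty$, uniform
on $N$ distinct points, such that $W_2(\mu_i(t),\mu_\infty)\to0$ for every
$i\in V$. Moreover:
\begin{enumerate}
\item in the directed case,
$\displaystyle\mu_\infty\in\arg\min_{\nu\in\PPd}\sum_{i=1}^n\lambda_i(T)\,W_2^2(\nu,\mu_i(T))$;
\item in the symmetric case,
$\displaystyle\mu_\infty\in\arg\min_{\nu\in\PPd}\sum_{i=1}^nW_2^2(\nu,\mu_i(T))$.
\end{enumerate}
In both cases, $T=0$ whenever
$\max_{i,j}W_2(\mu_i(0),\mu_j(0))<\epsilon:=\rho(\mu_1(0))$.
\end{theorem}

\begin{remark}[Discussion of the statement]\leavevmode
\begin{enumerate}
\item The statement in~\cite{CB} starts the matrix product defining the weights
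at time $1$, while its proof starts it at $T$, as we do. The former is a
misprint: already for Dirac masses and $T=0$ the weights are $\lambda(0)$, not
$\lambda(1)$. Since $T$ is a stopping time, $\lambda(T)$ and $\lambda(1)$ do have
the same law.
\item The threshold $\epsilon$ depends on the spacing of the initial atoms, as
it does implicitly in~\cite{CB}. Example~\ref{ex:eps} shows that it cannot be
chosen independently of the data.
\end{enumerate}
\end{remark}

\subsection{Analysis of absolutely continuous measures}\label{sub:cont}

Let $\alpha,\beta\in\PPd$ with $\alpha$ absolutely continuous. By Brenier's
theorem~\cite[Theorem~2.12]{V03}, their optimal coupling is unique and is
induced by a map $T_\alpha^\beta$, which is the only gradient of a convex
function pushing $\alpha$ to $\beta$. A collection of absolutely continuous
measures is \emph{compatible} if
$T_\beta^\gamma\circ T_\alpha^\beta=T_\alpha^\gamma$ for all its members. It is
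\emph{closed under interpolation} if it stays compatible as displacement
interpolations of its members are successively adjoined.

\begin{theorem}[Barycenters of compatible measures; {\cite[Theorem~3.7]{CB}}]
\label{th:cont}
Suppose that the initial measures form a compatible collection closed under
interpolation, and let $\gamma$ be one of them. In both cases of the algorithm,
with probability one, every $\mu_i(t)$ converges in $W_2$ to the push-forward of
$\gamma$ by $\sum_j\lambda_j(0)T_\gamma^{\mu_j(0)}$. This measure is absolutely
continuous, and it is the unique barycenter of the initial measures with weights
$\lambda(0)$.
\end{theorem}

\section{Proofs of results in Section~\ref{sec:alg}}\label{sec:proofs}

\subsection{Proof of the result in Subsection~\ref{sub:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Form a word by listing all edges $n-1$ times over. By connectivity and the
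positivity of the diagonals, the matrix product along this word has all entries
at least some $\theta>0$. It therefore multiplies the spread
$\max_iv_i-\min_iv_i$ of any $v\in\R^n$ by at most $1-\theta$. Almost surely the
word occurs infinitely often, and no $A(t)$ raises the maximum or lowers the
minimum. So $A(t)\cdots A(s)v$ tends to a multiple of $\one$ for all $s$ and
$v$, which is the first claim. The second holds because the matrices of the
symmetric case preserve $\sum_iv_i$.
\end{proof}

\subsection{Proof of the result in Subsection~\ref{sub:discr}}

A \emph{state} is an element $\nu=(\nu_1,\dots,\nu_n)$ of $\M_N^n$. Given an
edge $\eta$ from $i$ to $j$, write $\nu_i=[x]$ and $\nu_j=[y]$. An
\emph{$\eta$-successor} of $\nu$ is a state obtained by choosing $P$ with
$(x,Py)$ aligned and replacing $\nu_i$ (and $\nu_j$, in the symmetric case) by
\[
[(1-a)x+aPy].
\]
The set of successors does not depend on the representatives $x,y$. Dilating a
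state dilates its successors.

\begin{lemma}[Segments]\label{lem:seg}
Let $(x,y)$ be aligned, let $z^s=(1-s)x+sy$, and let $0\leq s\leq u<1$.
\begin{enumerate}
\item\label{it:dist} If $x_k\neq x_l$, then $z^u_k\neq z^u_l$.
\item\label{it:mid} If $(z^s,Pz^u)$ is aligned, then
$[\frac12(z^s+Pz^u)]=[z^{(s+u)/2}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $P$, the terms $\ip{x}{y-Py}$ and $\ip{y}{x-Px}$ are nonnegative, and
$2\ip{v}{v-Pv}=\norm{v-Pv}^2$ for all $v$. Expanding gives
\[
2\ip{z^s}{z^u-Pz^u}\geq(1-s)(1-u)\norm{x-Px}^2+su\norm{y-Py}^2 .
\]
So if the left side is nonpositive, then $Px=x$, and either $s=0$ or $Py=y$;
hence $Pz^s=z^s$. If $z^u_k=z^u_l$, apply this with $s=0$ and the transposition
of $k$ and $l$ to get $x_k=x_l$. This proves~\ref{it:dist}. In~\ref{it:mid} the
left side is nonpositive by hypothesis, so $z^s+Pz^u=P(z^s+z^u)$.
\end{proof}

\begin{lemma}[Small balls]\label{lem:ball}
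Let $r<\rho([z])$ and $B=\{x:\norm{x-z}\leq r\}$. If $x,y\in B$ and $(x,Py)$ is
aligned, then $Pz=z$, and the segment from $x$ to $Py$ lies in $B$.
Consequently, if all measures of a state are within distance $r$ of $[z]$, the
same holds for its successors.
\end{lemma}

\begin{proof}
We have $\norm{x-Py}\leq\norm{x-y}\leq2r$, so $\norm{z-Pz}\leq r+2r+r<4\rho([z])$.
Thus $Pz=z$, and $Py$ lies in the convex set $B$. For the last claim, a measure
in $\M_N$ is within distance $r$ of $[z]$ exactly when it has a representative
in $B$.
\end{proof}

\begin{lemma}[Pairwise optimal couplings]\label{lem:bar}
Let $X_1,\dots,X_n$ be random vectors with laws $\mu_1,\dots,\mu_n\in\PPd$, such
that every pair $(X_i,X_j)$ is an optimal coupling. For any convex vector
$\lambda$, the law $\bar\mu$ of $\bar X=\sum_i\lambda_iX_i$ is a barycenter of
the $\mu_i$ with weights $\lambda$.
\end{lemma}

\begin{proof}
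For $v_1,\dots,v_n\in\R^d$, the minimum of $\sum_i\lambda_i\norm{v-v_i}_2^2$
over $v$ is $\sum_{i<j}\lambda_i\lambda_j\norm{v_i-v_j}_2^2$, attained at
$v=\sum_i\lambda_iv_i$. Given $\nu\in\PPd$, draw $Y\sim\nu$ and then,
conditionally on $Y$, draw each $Y_i$ so that $(Y,Y_i)$ is an optimal coupling
of $\nu$ and $\mu_i$. Then
\begin{align*}
\sum_i\lambda_iW_2^2(\nu,\mu_i)
&\geq\sum_{i<j}\lambda_i\lambda_j\E\norm{Y_i-Y_j}_2^2
\geq\sum_{i<j}\lambda_i\lambda_j\E\norm{X_i-X_j}_2^2\\
&=\sum_i\lambda_i\E\norm{\bar X-X_i}_2^2
\geq\sum_i\lambda_iW_2^2(\bar\mu,\mu_i).\qedhere
\end{align*}
\end{proof}

The next proposition is the core of the proof. It is phrased so that it also
applies to a subset of the atoms.

\begin{proposition}[Consensus without collapse]\label{prop:key}
Let $K\geq2$, and let $\nu(t)\in\M_K^n$ be $\F_t$-measurable for each $t$. With
probability one, the following implication holds. If, for all large $t$, the
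state $\nu(t+1)$ is an $\eta(t)$-successor of $\nu(t)$ and no $\nu_i(t)$ is a
Dirac mass, then the $\nu_i(t)$ converge to a common limit that is not a Dirac
mass.
\end{proposition}

\begin{proof}
We argue on the event that the hypothesis holds. The means of the $\nu_i(t)$ are
eventually updated by $A(t)$, so they have a common limit by
Proposition~\ref{prop:lin}. Translating $x$ and $y$ separately changes
$\ip{x}{Py}$ by an amount independent of $P$, so centering every measure
preserves the successor relation. We may thus assume that all measures have mean
zero, and the only possible Dirac mass is then $\delta_0$. Consider the closed
set of states
\[
\Omega=\Big\{\lim_{m\to\infty}c_m\cdot\nu(t_m)\ :\ c_m>0,\ t_m\to\infty,\
\text{and the limit exists}\Big\}.
\]

\emph{Step 1: almost surely, every $\omega\in\Omega$ has an $\eta$-successor in
$\Omega$ for every edge $\eta$.}
For $U$ in a countable base of $\M_K^n$, let $H_t\in\F_t$ be the event that some
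dilation of $\nu(t)$ lies in $U$. The event $H_t\cap\{\eta(t)=\eta\}$ has
conditional probability $p_\eta\mathbf{1}_{H_t}$ given $\F_t$. By L\'evy's
lemma, almost surely, for all $U$ and $\eta$, it occurs infinitely often
whenever $H_t$ does. Letting $U$ shrink to $\omega$, we can therefore write
$\omega=\lim_mc_m\cdot\nu(t_m)$ with $\eta(t_m)=\eta$ for all $m$. The dilated
aligned pairs used at these times are bounded, so a subsequence converges, and
its limit is aligned. Along this subsequence, $c_m\cdot\nu(t_m+1)$ converges to
an $\eta$-successor of $\omega$.

\emph{Step 2: $\Omega$ contains a state $(\sigma,\dots,\sigma)$ with
$\sigma\neq\delta_0$.}
Dilate each $\nu(t)$ so that its farthest measure is at distance $1$ from
$\delta_0$. By compactness, $\Omega$ contains a state other than
$(\delta_0,\dots,\delta_0)$. Now choose $\omega\in\Omega$ and a nonempty
$S\subseteq V$, with $|S|$ as large as possible, such that all agents of $S$
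hold the same measure $\sigma\neq\delta_0$ in $\omega$. In the symmetric case we
admit only sets $S$ that induce a connected subgraph. Suppose that $S\neq V$.

In the directed case there is an edge $(j,i)$ with $j\notin S$ and $i\in S$.
Take $(j,i)$-successors in $\Omega$ repeatedly. Only agent $j$ moves, and its
distance to $\sigma$ is multiplied each time by at most $1-a_{ji}$. The limit
state is in $\Omega$, and in it all of $S\cup\{j\}$ holds $\sigma$. This
contradicts maximality.

In the symmetric case, pick an edge $\{i,j\}$ with $i\in S$ and $j\notin S$, and
put $S'=S\cup\{j\}$. Some $\{i,j\}$-successor of $\omega$ lies in $\Omega$. It
comes from an aligned pair $(x,y)$ with $[x]=\sigma$; let $z^s=(1-s)x+sy$.
Consider the vectors $(s_k)\in[0,\frac12]^{S'}$ for which $\Omega$ contains the
state where each $k\in S'$ holds $[z^{s_k}]$ and each $k\notin S'$ holds
$\omega_k$. They form a compact set, which is nonempty by the choice of $(x,y)$.
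Take one that minimizes $\sum_ks_k^2$. If $k,l\in S'$ are neighbors,
Lemma~\ref{lem:seg}\ref{it:mid} shows that the only $\{k,l\}$-successor replaces
$s_k$ and $s_l$ by their average. This successor lies in $\Omega$ by Step~1, so
minimality forces $s_k=s_l$. Hence all agents of the connected set $S'$ hold the
same measure, which is not a Dirac mass by Lemma~\ref{lem:seg}\ref{it:dist}.
This again contradicts maximality.

\emph{Step 3: convergence.}
Let $h=W_2(\sigma,\delta_0)>0$. By Step~2, there are $c_m>0$ and large times
$t_m$ such that $r_m=\max_iW_2(c_m\cdot\nu_i(t_m),\sigma)$ tends to $0$ and is
always less than $\min\{\rho(\sigma),h/2\}$. By Lemma~\ref{lem:ball}, for all
$i\in V$ and $t\geq t_m$,
\[
W_2(c_m\cdot\nu_i(t),\sigma)\leq r_m,\qquad\text{and hence}\qquad
\frac h2\leq c_mW_2(\nu_i(t),\delta_0)\leq\frac{3h}2 .
\]
Comparing the bounds on the right for the indices $m$ and $1$, at one large $t$,
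gives $c_m\geq c_1/3$. By the bound on the left, the set
$\{\nu_i(t):i\in V,\ t\geq t_m\}$ then has diameter at most $6r_m/c_1$, which
tends to $0$. So the $\nu_i(t)$ have a common limit, and its distance from
$\delta_0$ is at least $h/(2c_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show that $T<\infty$. If $N=1$ then $T=0$, so let $N\geq2$. By
Lemma~\ref{lem:seg}\ref{it:dist}, every $\mu_i(t)$ has $N$ distinct atoms. By
Proposition~\ref{prop:key}, all agents converge to some $[z]\in\M_N$. We claim
that the points of $z$ are distinct.

For an open ball $D\subset\R^d$ with rational center and radius, and for
$2\leq K\leq N$, define a state $\nu^{D,K}(t)\in\M_K^n$ as follows. If every
$\mu_i(t)$ has exactly $K$ atoms in $D$, each agent holds the uniform measure on
its atoms in $D$; otherwise each agent holds $\delta_0$. Almost surely, the
implication in Proposition~\ref{prop:key} holds for all of these countably many
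processes.

Suppose that $J=\{k:z_k=q\}$ has $K\geq2$ elements for some $q\in\R^d$. Choose
$D\ni q$ whose closure contains no other atom of $[z]$. Choose $0<r<\rho([z])$
so small that every $x$ in the ball $B$ of Lemma~\ref{lem:ball} has $x_k\in D$
exactly for $k\in J$. For large $t$ all agents have representatives in $B$, so
the update produces a vector $(1-a)x+aPy\in B$ with $x,y\in B$ and $Pz=z$. Thus
$P$ maps $J$ to itself. Its restriction to $J$ is an optimal matching of the
atoms in $D$, since a better one would improve $P$. Therefore $\nu^{D,K}$
satisfies the hypothesis of Proposition~\ref{prop:key}. But its measures
converge to $\delta_q$, a contradiction. This proves the claim.
By~\eqref{eq:rho}, $\rho(\mu_1(t))\to\rho([z])>0$, and so $T<\infty$.

Now write $\mu_1(T)=[w]$, and let $B$ be the closed ball about $w$ of radius
$\max_iW_2(\mu_i(T),[w])$, which is less than $\rho([w])$. Only the identity
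fixes $w$, so Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:frozen}
\text{for $x,y\in B$, the pair $(x,Py)$ is aligned if and only if $P$ is the identity.}
\end{equation}
Choose representatives $x^i(T)\in B$ of the $\mu_i(T)$. By~\eqref{eq:frozen} and
induction, $\mu_i(t)=[x^i(t)]$ for all $t\geq T$, where
$x^i(t+1)=\sum_jA_{ij}(t)x^j(t)\in B$. By Proposition~\ref{prop:lin}, every
$x^i(t)$ converges to
\[
\bar x=\sum_j\lambda_j(T)\,x^j(T)\in B .
\]
Let $\mu_\infty=[\bar x]$. By~\eqref{eq:frozen}, no transposition fixes
$\bar x$, so $\mu_\infty$ has $N$ distinct atoms. Finally, view the $x^i(T)$ as
random vectors on $\{1,\dots,N\}$ with the uniform probability. They are
pairwise optimally coupled by~\eqref{eq:frozen}, so Lemma~\ref{lem:bar} gives
statements (i) and (ii). The last assertion follows from the definition of $T$.
\end{proof}

\subsection{Proof of the result in Subsection~\ref{sub:cont}}

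\begin{proof}[Proof of Theorem~\ref{th:cont}]
As in~\cite{CB}, we work with the maps $X_i(t)=T_\gamma^{\mu_i(t)}$, which are
random vectors on $(\R^d,\gamma)$. By compatibility, every pair
$(X_i(t),X_j(t))$ is the optimal coupling of its marginals. An update therefore
produces the law of $(1-a)X_i(t)+aX_j(t)$. This map is the gradient of a convex
function, so it equals $X_i(t+1)$ by Brenier's theorem. Thus the maps are
updated by $A(t)$, and they converge in $L^2(\gamma)$ to
$\bar X=\sum_j\lambda_j(0)X_j(0)$. Their laws converge in $W_2$ to the law of
$\bar X$, which is a barycenter by Lemma~\ref{lem:bar}. The barycenter is unique
whenever a measure of positive weight is absolutely
continuous~\cite[Proposition~3.5]{AC}.

The limit does not depend on $\gamma$, so to prove absolute continuity we may
take $\gamma=\mu_k(0)$ with $\lambda_k(0)>0$. Then $X_k(0)$ is the identity and
the other maps are monotone, so
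$\norm{\bar X(u)-\bar X(v)}_2\geq\lambda_k(0)\norm{u-v}_2$ on a set of full
$\gamma$-measure. On that set $\bar X$ has a Lipschitz inverse, so preimages of
Lebesgue null sets are $\gamma$-null.
\end{proof}

\section{The relevance of random selection and of the spacing of atoms}
\label{sec:ex}

For $u\in\R^2\cong\mathbb{C}$, let $\beta_u=\frac12(\delta_u+\delta_{-u})$. Then
\begin{equation}\label{eq:two}
W_2^2(\beta_u,\beta_v)=\norm{u}_2^2+\norm{v}_2^2-2|u^\top v| .
\end{equation}
If $u^\top v>0$, the only midpoint of $\beta_u$ and $\beta_v$ is
$\beta_{(u+v)/2}$.

\begin{example}[Collapse under periodic selection]\label{ex:periodic}
The polynomial $2\zeta^3+\zeta+1$ has exactly one real root, which lies in
$(-1,-\frac12)$. Its roots have sum $0$ and product $-\frac12$, so a nonreal
root $\zeta$ has $\operatorname{Re}\zeta>0$ and $|\zeta|<1$. Take the directed
triangle with weights $\frac12$ and initial measures
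$\beta_1,\beta_\zeta,\beta_{\zeta^2}$, and select $(1,2),(2,3),(3,1)$
cyclically. At time $t$, the holder of $\beta_{\zeta^t}$ moves halfway to
$\beta_{\zeta^{t+1}}$. Since $\operatorname{Re}\zeta>0$ and
$\frac12(\zeta^t+\zeta^{t+1})=-\zeta^{t+3}$, it arrives at $\beta_{\zeta^{t+3}}$.

The agents thus reach consensus on $\delta_0$. This is not a barycenter of their
measures $\beta_{u_i}$ at any time, for any weights $\lambda$. Indeed,
by~\eqref{eq:two}, $\beta_v$ has a smaller cost than $\delta_0$ when $v$ is a
small nonzero multiple of some $u_k$ with $\lambda_k>0$.
\end{example}

\begin{example}[No universal threshold]\label{ex:eps}
Run the symmetric algorithm on the line graph with three nodes, starting from
$\beta_{(2,1)}$, $\beta_{(2,-1)}$ and $\beta_{(1,6)}$. If $\{1,2\}$ is drawn
first, the three vectors become $(2,0)$, $(2,0)$ and $(1,6)$. Any two convex
combinations of these have a positive inner product, so from then on the
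dynamics is linear, with limit $\beta_{(5,6)/3}$. By~\eqref{eq:two}, the sum of
squared distances to the initial measures is $47-\frac{61}3$ for this limit, but
only $47-\frac{65}3$ for $\beta_{(1,8)/3}$. So, with positive probability, the
limit is not a barycenter of the initial measures. A dilation preserves this
conclusion and makes the initial distances as small as we wish.
\end{example}

\section{Conclusion}\label{sec:concl}

We derived the barycenter theorem of Cisneros-Velarde and Bullo from one
property of their algorithm: it reaches consensus without collapsing to a point.
The same property gives convergence and keeps the atoms apart. Because the
argument proceeds by compactness, it gives no estimate of $T$. A natural next
problem is to bound $\E T$ in terms of $N$, the graph and the selection
probabilities.

\end{document}
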